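# Adjusting Graph Eigenvalues by Edge Moves: a Difference of Squares Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum preserving randomization hides the links of a network by moving edges while steering two eigenvalues: the index $\lambda_1$ and the algebraic connectivity $\mu_2$. It rests on conditions, stated by Ying and Wu, that predict the direction in which one move shifts these eigenvalues of a connected simple graph. The difficult conditions involve a spectral gap and were derived from intermediate eigenvalue problems. In this paper, we prove the conditions for an edge switch, with unchanged hypotheses and constants, by discarding one square and applying the Cauchy–Schwarz inequality once. The same idea proves the conditions on $\lambda_1$ when one edge is added and another is deleted. The two conditions on $\mu_2$ stated for that second move are false. We give a counterexample to each and prove corrected conditions.

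## 1 Introduction

The links of a social network are often confidential, so its owner may perturb them before releasing the data. Two elementary moves serve this purpose.

- *Add/Del* inserts a missing edge $(i,j)$ and removes an existing edge $(p,q)$. The two edges may share a vertex.
- *Switch* replaces two edges $(t,w)$, $(u,v)$ by two missing edges $(t,v)$, $(u,w)$. The four vertices are distinct, and no degree changes.

Ying and Wu [7] proposed to choose the moves so that $\lambda_1$ and $\mu_2$ are pushed alternately up and down. Their main theoretical result is a list of sufficient conditions for $\mu_2$ to rise or fall. They tabulate these together with conditions for $\lambda_1$ taken from Cvetković et al. [4].

Half of the conditions come from inserting the old eigenvector into the new Rayleigh quotient. This argument is standard; see Guiduli [5] and Abdi et al. [1, Lemma 3.3]. The other half need a bound over all vectors. The earlier proofs that we know of use intermediate eigenvalue problems of the second type, a method applied to the index by Rowlinson [6]. In [7], the authors shift the perturbation to make it positive definite, project onto a subspace defined through its inverse, and evaluate the resulting eigenvalue problem by following [4]. They then choose the shift as a root of a cubic equation. Our proof needs none of these steps.

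Instead, we bound the perturbation below by a negative square that vanishes on the old eigenvector. A related device appears in the study of nodal domains. Berkolaiko [2] and Berkolaiko et al. [3] cut an edge by a rank one perturbation tuned to annihilate a given eigenvector.

### 1.1 Contribution

For a single move on a connected simple graph, we establish the following.

- All four *Switch* conditions of [7] hold as stated, by one short argument that treats $\lambda_1$ and $\mu_2$ together (Result 2).
- Both *Add/Del* conditions on $\lambda_1$ hold as stated, by the same method (Result 3).
- Both *Add/Del* conditions on $\mu_2$ fail (Result 4), and the method supplies valid replacements (Result 5).

### 1.2 Organization

Section 2 fixes notation and lists the conditions. Section 3 records an elementary consequence of Rayleigh's principle. Section 4 proves the *Switch* conditions and states the *Add/Del* results, whose proofs are in the Appendix. Section 5 concludes.

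## 2 Graph Characteristics

### 2.1 Notation

Let $G$ be a connected simple graph on $n\ge 3$ vertices, with adjacency matrix $A$, diagonal degree matrix $D$, and Laplacian $L=D-A$. Thus
$$\mathbf z^TA\mathbf z=2\sum z_kz_l,\qquad \mathbf z^TL\mathbf z=\sum (z_k-z_l)^2, \tag{2.1}$$
where the sums run over the edges $(k,l)$.

The eigenvalues of $A$ are $\lambda_1\ge\lambda_2\ge\cdots$, and those of $L$ are $0=\mu_1<\mu_2\le\mu_3\le\cdots$. Let $\mathbf x$ be the positive unit eigenvector for $\lambda_1$. Let $\mathbf y$ be any unit eigenvector for $\mu_2$; it is orthogonal to the all-ones vector $\mathbf 1$.

A tilde marks the corresponding object after one move. The new graph $\widetilde G$ need not be connected.

### 2.2 Conditions on the Two Eigenvalues

Tables 1 and 2 list the assertions of [7], with the same table numbers. In Table 1 we write $S(\mathbf z)=z_i^2+z_j^2+z_p^2+z_q^2$.

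**Table 1:** Assertions for *Add/Del*. Rows 3 and 4 are refuted in Result 4.

| Row | Condition | Asserted effect |
|---|---|---|
| 1 | $x_ix_j>x_px_q$ | $\widetilde\lambda_1>\lambda_1$ |
| 2 | $x_ix_j<x_px_q$ and $\lambda_1-\lambda_2>\dfrac{S(\mathbf x)}{2(x_px_q-x_ix_j)}$ | $\widetilde\lambda_1<\lambda_1$ |
| 3 | $y_iy_j>y_py_q$ | $\widetilde\mu_2<\mu_2$ |
| 4 | $y_iy_j<y_py_q$ and $\mu_3-\mu_2>\dfrac{S(\mathbf y)}{2(y_py_q-y_iy_j)}$ | $\widetilde\mu_2>\mu_2$ |

**Table 2:** Assertions for *Switch*.

| Row | Condition | Asserted effect |
|---|---|---|
| 1 | $(x_t-x_u)(x_v-x_w)>0$ | $\widetilde\lambda_1>\lambda_1$ |
| 2 | $(x_t-x_u)(x_v-x_w)<0$ and $\lambda_1-\lambda_2>\dfrac{x_t-x_u}{x_w-x_v}+\dfrac{x_w-x_v}{x_t-x_u}$ | $\widetilde\lambda_1<\lambda_1$ |
| 3 | $(y_t-y_u)(y_v-y_w)>0$ | $\widetilde\mu_2<\mu_2$ |
| 4 | $(y_t-y_u)(y_v-y_w)<0$ and $\mu_3-\mu_2>\dfrac{y_t-y_u}{y_w-y_v}+\dfrac{y_w-y_v}{y_t-y_u}$ | $\widetilde\mu_2>\mu_2$ |

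## 3 Spectral Analysis of One Move

Both $-\lambda_1$ and $\mu_2$ are the smallest eigenvalue $\theta$ of a symmetric operator $M$ on a space $W$. Let $\mathbf f$ be the chosen unit eigenvector and $g$ the gap to the next eigenvalue:

| $M$ | $W$ | $\theta$ | $\mathbf f$ | $g$ |
|---|---|---|---|---|
| $-A$ | $\mathbb R^n$ | $-\lambda_1$ | $\mathbf x$ | $\lambda_1-\lambda_2$ |
| $L$ | $\mathbf 1^\perp$ | $\mu_2$ | $\mathbf y$ | $\mu_3-\mu_2$ |

Put $F(\mathbf z)=\mathbf z^T(\widetilde M-M)\mathbf z$. By Rayleigh's principle, $\widetilde\theta$ is the minimum of $\mathbf z^TM\mathbf z+F(\mathbf z)$ over the unit vectors of $W$. Throughout the paper, we decompose $\mathbf z\in W$ as
$$\mathbf z=s\mathbf f+\mathbf h,\qquad \mathbf h\perp\mathbf f .$$

**RESULT 1.** *In either setting:*

*(a) If $F(\mathbf f)<0$, then $\widetilde\theta<\theta$.*

*(b) If $F(\mathbf f)>0$, and some $c<g$ satisfies $F(\mathbf z)\ge -c\|\mathbf h\|^2$ for all $\mathbf z\in W$, then $\widetilde\theta>\theta$.*

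PROOF. At $\mathbf z=\pm\mathbf f$, the minimized quantity equals $\theta+F(\mathbf f)$. This proves (a), and in (b) this value exceeds $\theta$. Every other unit vector has $\mathbf h\ne\mathbf 0$, so in (b)
$$\mathbf z^TM\mathbf z+F(\mathbf z)\ge \theta s^2+(\theta+g)\|\mathbf h\|^2-c\|\mathbf h\|^2=\theta+(g-c)\|\mathbf h\|^2>\theta. \qquad\blacksquare$$

## 4 Conditions for Spectrum Preserving Randomization

### 4.1 Switch

**RESULT 2.** *All four rows of Table 2 hold for every switch in a connected simple graph.*

PROOF. Degrees are unchanged, so $\widetilde M-M=A-\widetilde A$ in both settings. By Equation 2.1,
$$F(\mathbf z)=2PQ,\qquad\text{where } P=z_t-z_u,\quad Q=z_w-z_v .$$
Rows 1 and 3 assume $F(\mathbf f)<0$, so Result 1(a) proves them.

Rows 2 and 4 assume
$$F(\mathbf f)>0\quad\text{and}\quad g>\rho+\frac1\rho,\qquad\text{where }\rho=\frac{f_w-f_v}{f_t-f_u}>0 .$$
The linear form $\rho P-Q$ vanishes at $\mathbf f$, so it takes the same value at $\mathbf z$ as at $\mathbf h$. Its nonzero coefficients are $\rho,-\rho,-1,1$. Cauchy–Schwarz therefore gives $(\rho P-Q)^2\le(2\rho^2+2)\|\mathbf h\|^2$, and
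$$F(\mathbf z)=\frac{(\rho P+Q)^2-(\rho P-Q)^2}{2\rho}\ \ge\ -\Big(\rho+\frac1\rho\Big)\|\mathbf h\|^2. \tag{4.2}$$
Result 1(b) completes the proof. $\blacksquare$

### 4.2 The Threshold: An Illustrating Example

The strict gap inequality in row 4 of Table 2 cannot be relaxed to a weak one. Let $B$ be the union of the triangles $\{1,2,5\}$ and $\{3,4,5\}$. Its Laplacian has the eigenvectors
$$\mathbf 1,\quad(1,1,-1,-1,0)^T,\quad(1,-1,0,0,0)^T,\quad(0,0,1,-1,0)^T,\quad(1,1,1,1,-4)^T,$$
with eigenvalues $0,1,3,3,5$. For $(t,w,u,v)=(1,2,3,4)$ we get $\rho=1$, so $\mu_3-\mu_2=2=\rho+1/\rho$. The switched graph is isomorphic to $B$, and hence $\widetilde\mu_2=\mu_2$.

### 4.3 Add/Del

The conditions in Table 1 do not depend on the order of the endpoints of either edge. When the two edges share a vertex, we label them so that $i=p$.

**RESULT 3.** *Rows 1 and 2 of Table 1 hold for every* Add/Del *move in a connected simple graph.*

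The derivation of rows 3 and 4 in [7] uses the relation $\widetilde L-L=A-\widetilde A$. This relation omits $\widetilde D-D$, which is zero for *Switch* but not for *Add/Del*. The conclusions themselves fail.

**RESULT 4.** *Rows 3 and 4 of Table 1 are false. For each row there is a move on four distinct vertices, with $G$ and $\widetilde G$ connected, that meets the condition and shifts $\mu_2$ strictly in the opposite direction.*

Valid conditions use the differences of $\mathbf y$ along the two edges in place of the products.

**RESULT 5.** *For an* Add/Del *move in a connected simple graph, let $\alpha=y_i-y_j$, $\beta=y_p-y_q$, and*
$$K=\begin{cases}2(\alpha^2+\beta^2), & i,j,p,q\text{ distinct},\\ 2(\alpha^2-\alpha\beta+\beta^2), & i=p.\end{cases}$$

*(a) If $\alpha^2<\beta^2$, then $\widetilde\mu_2<\mu_2$.*

*(b) If $\alpha^2>\beta^2$ and $\mu_3-\mu_2>K/(\alpha^2-\beta^2)$, then $\widetilde\mu_2>\mu_2$.*

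## 5 Conclusion and Future Work

We have reduced the gap conditions for *Switch* to Equation 4.2, in which the threshold $\rho+1/\rho$ appears as a Cauchy–Schwarz constant. The same approach proves the *Add/Del* conditions on $\lambda_1$ and repairs those on $\mu_2$.

Like the conditions in [7], our results concern one move and use the eigenvectors of the graph just before that move. It would be useful to know for how many moves the original eigenvectors remain a reliable guide.

## A Proofs of the Add/Del Results

### A.1 Adjusting $\lambda_1$

PROOF OF RESULT 3. Take $M=-A$, so that $F(\mathbf z)=2(z_pz_q-z_iz_j)$. Row 1 is Result 1(a).

For row 2, let $\delta=x_px_q-x_ix_j>0$, so that $F(\mathbf x)=2\delta>0$. With $\iota=\sqrt{-1}$, define
$$(P,Q)=\begin{cases}(z_p+\iota z_i,\ z_q-\iota z_j), & i,j,p,q\text{ distinct},\\ (z_i,\ z_q-z_j), & i=p.\end{cases}$$
In both cases $F(\mathbf z)=2\operatorname{Re}(P\bar Q)$. Let $a,b$ be the values of $P,Q$ at $\mathbf x$. Then $a\bar b+\bar ab=2\delta$, and expanding the squares gives
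$$|\bar bP+\bar aQ|^2-|bP-aQ|^2=2\operatorname{Re}\big((a\bar b+\bar ab)P\bar Q\big)=2\delta F(\mathbf z). \tag{A.3}$$

The linear form $bP-aQ$ vanishes at $\mathbf x$, so it takes the same value at $\mathbf z$ as at $\mathbf h$.

- If the four vertices are distinct, Cauchy–Schwarz in $\mathbb C^2$ gives
$$|bP-aQ|^2\le(|a|^2+|b|^2)\,S(\mathbf h)\le S(\mathbf x)\|\mathbf h\|^2 .$$
- If $i=p$, the form has the real coefficients $b,-a,a$. Since $\mathbf x$ is positive,
$$|bP-aQ|^2\le(b^2+2a^2)\|\mathbf h\|^2=(S(\mathbf x)-2x_jx_q)\|\mathbf h\|^2\le S(\mathbf x)\|\mathbf h\|^2 .$$

Equation A.3 now yields $F(\mathbf z)\ge-\frac{S(\mathbf x)}{2\delta}\|\mathbf h\|^2$, and Result 1(b) proves row 2. $\blacksquare$

### A.2 Two Counterexamples

PROOF OF RESULT 4. *Row 3.* Let $G$ consist of the path $1,2,\dots,6$ and two further vertices $7,8$, each adjacent to all other vertices. For $r=1,\dots,5$, take the usual Laplacian eigenvector of the path, with entries $\cos\frac{(2k-1)r\pi}{12}$ for $k=1,\dots,6$, and extend it by two zeros. Its entries sum to zero, so it is an eigenvector of $L$ with eigenvalue $4-2\cos\frac{r\pi}{6}$. The remaining eigenvectors are
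$$\mathbf 1,\qquad(1,1,1,1,1,1,-3,-3)^T,\qquad(0,0,0,0,0,0,1,-1)^T,$$
with eigenvalues $0,8,8$. Hence $\mu_2=4-\sqrt3<\mu_3=3$, and we may take $y_1>y_3>0=y_7=y_8$.

Add $(1,3)$ and delete $(7,8)$. The condition of row 3 holds because $y_1y_3>0=y_7y_8$.

The deletion alone preserves all the listed eigenvectors and changes only the last eigenvalue, from $8$ to $6$. In particular, it preserves $\mu_2$, $\mu_3$ and $\mathbf y$. The addition then changes the Laplacian form by $F(\mathbf z)=(z_1-z_3)^2\ge0$, with $F(\mathbf y)>0$. The proof of Result 1(b) applies to any symmetric perturbation of $M$ on $W$, and with $c=0$ it gives $\widetilde\mu_2>\mu_2$.

*Row 4.* Take the graph $B$ of Section 4.2, with $\mu_2=1$, $\mu_3=3$ and $\mathbf y=\frac12(1,1,-1,-1,0)^T$. Add $(1,3)$ and delete $(2,5)$. The condition of row 4 holds, since
$$y_1y_3=-\tfrac14<0=y_2y_5,\qquad \frac{S(\mathbf y)}{2(y_2y_5-y_1y_3)}=\frac32<2=\mu_3-\mu_2 .$$
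The new edge set is $\{12,13,15,34,35,45\}$. The vector $\mathbf z=(0,3,-1,-1,-1)^T$ is orthogonal to $\mathbf 1$, so
$$\widetilde\mu_2\le\frac{\mathbf z^T\widetilde L\mathbf z}{\mathbf z^T\mathbf z}=\frac{11}{12}<\mu_2 .$$
In both examples, $G$ and $\widetilde G$ are connected. $\blacksquare$

### A.3 Adjusting $\mu_2$

PROOF OF RESULT 5. Take $M=L$. By Equation 2.1, $F(\mathbf z)=X^2-Y^2$ with $X=z_i-z_j$ and $Y=z_p-z_q$. Thus $F(\mathbf y)=\alpha^2-\beta^2$, and (a) is Result 1(a).

For (b), we use Brahmagupta's identity
$$(\alpha^2-\beta^2)(X^2-Y^2)=(\alpha X-\beta Y)^2-(\beta X-\alpha Y)^2 .$$
The linear form $\beta X-\alpha Y$ vanishes at $\mathbf y$. Its coefficients are $\beta,-\beta,-\alpha,\alpha$ if the four vertices are distinct, and $\beta-\alpha,-\beta,\alpha$ if $i=p$. In each case their squares sum to $K$. By Cauchy–Schwarz,
$$F(\mathbf z)\ge-\frac{K}{\alpha^2-\beta^2}\|\mathbf h\|^2,$$
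and Result 1(b) gives $\widetilde\mu_2>\mu_2$. $\blacksquare$
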